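# Formation Control under Hard Constraints on Energy and Time: Sharp Energy Levels for Common Time-Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-integrator agents on a connected undirected graph must reach a formation by a deadline $T$, using exact relative measurements and limited batteries. Jia, Chen, Xiang, Lan and Feng proposed a constant-gain law for this task. Here the two gains, still common to all agents, may vary in time without bound. Exact formation is then achieved at any deadline, under an explicit energy condition for each agent. If the initial velocities agree, this condition is within a factor $6/5$ of what exact formation requires of any input that does not accelerate the centroid.

For initial errors of unit mean square and tolerance at most $1/2$, the least worst-case average energy in this class of laws is $(1+o(1))\Theta/(T+T^3/3)$ as a spectral index $\Theta$ grows, provided the resistance cost is of lower order. The index satisfies $\Theta\le 2+\frac14\ln\kappa$, where $\kappa$ is the Laplacian eigenratio. Constant gains need at least $\frac14\kappa/(T+T^3/3)$. On a ring of $N$ agents, with each initial error at most one and fixed resistance coefficient, the smallest sufficient battery in the class has order $\ln^2N$, whereas constant gains need order $N^2$ or more.

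## 1 Introduction

This paper asks how much energy a team needs to reach a formation on time when every agent senses only its neighbors. Each agent has its own battery, and the mission fails if one battery runs out or the deadline is missed.

Distributed information and low energy are known to conflict. Unconstrained optimal consensus laws require a complete graph [2], [3], and Chen and Chen [4] recover a distributed optimum by modifying the cost. For Riccati-based constant gains and agents without imaginary-axis poles, the energy bound of Zhang and Hu [5] carries the factor $\kappa^2/(2\kappa-1)$.

The closest work is that of Jia et al. [1], whose model is used here. Their main theorem gives a constant-gain law that minimizes a modified cost, together with sufficient conditions on the deadline and the batteries. The battery condition contains a factor larger than $\kappa$, and no converse is proved. The deadline condition is also not sufficient as stated (see Section 5).

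Deadlines can be enforced by gains that diverge at the final time [6], by two-stage protocols [7], or by tracking polynomials built from stored initial errors [8]. In discrete time, varying gains can remove the Laplacian modes one after another [9]. The constructions below use these ideas and the classical high-gain approach [10]. Minimum-time consensus under fuel budgets is treated through attainable sets in [11]. The question addressed here is the least energy that a given graph permits.

There are three contributions. They concern *scheduled laws*, which have the structure of the law in [1] but time-varying, possibly unbounded gains.

First, exact formation is achieved at every deadline under a separate energy condition for each agent (Theorem 1). If the initial velocities agree, or if each agent may also store one initial measurement, no Laplacian eigenvalue appears in the condition. In those cases, and without resistance, the condition is also necessary for exact formation by inputs that do not accelerate the centroid.

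Second, the optimal worst-case team energy of scheduled laws is determined with its leading constant, when the tolerance is at most half the initial error and the resistance cost is of lower order (Theorem 2). It grows at most logarithmically in $\kappa$. Every constant-gain law, including every tuning of the law in [1], needs energy at least linear in $\kappa$.

Third, for bounded initial errors, a battery of order $\ln^4N$ plus a local resistance term suffices on every connected graph. On rings the exact order for scheduled laws is $\ln^2N$ (Theorem 3).

Section 2 states the problem. Section 3 constructs the control laws, and Section 4 proves their optimality properties. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries and problem statement

### 2.1 Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The largest absolute row sum of a matrix is $\|\cdot\|_\infty$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with $I_n$. For the deadline $T$, put $W=T+T^3/3$.

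### 2.2 Graph theory

The graph has $N\ge2$ nodes, adjacency entries $a_{ij}\in\{0,1\}$, largest degree $d_{\max}$ and Laplacian $\mathcal L$. The following is assumed throughout.

**Assumption 1.** The graph is connected and its edges are undirected.

The eigenvalues of $\mathcal L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le N$, and $\lambda_2\ge4/N^2$ [12]. Let $\Lambda$ be the set of nonzero eigenvalues and $\kappa=\lambda_N/\lambda_2$. For the ring, $\Lambda$ consists of $\omega_k=4\sin^2(\pi k/N)$, $1\le k\le N/2$. The vector $(\cos(2\pi ki/N))_i$ is an eigenvector for $\omega_k$, with squared norm at least $N/2$.

### 2.3 Problem statement

As in [1], agent $i$ obeys $\dot p_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^n$ and consumes the energy
$$J_i=\int_0^T\Big(\|u_i\|^2+\frac\beta2\sum_ja_{ij}\|v_i-v_j\|^2\Big)dt,$$
where $\beta\ge0$ is the resistance coefficient. Given desired positions $p_i^d$, define the centered errors
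$$q_i=p_i-p_i^d-\frac1N\sum_j(p_j-p_j^d),\qquad x_i=(q_i,\dot q_i).$$
Thus $\sum_ix_i=0$. Write $q^0=q(0)$, $w^0=\dot q(0)$, $q_{ij}=q_i-q_j$ and $w_{ij}^0=w_i^0-w_j^0$.

**Problem 1.** Given $T>0$, $\varepsilon\ge0$ and energy levels $E_i$, find a distributed input such that, for all $i,j$,
$$\limsup_{t\to T}\|x_i(t)-x_j(t)\|\le\varepsilon\tag{1}$$
and $J_i<E_i$.

This is Problem 1 of [1] with the tolerance imposed at the deadline. Any solution also solves that problem.

A *scheduled law* is
$$u_i=-\sum_ja_{ij}\big[k_1(t)q_{ij}+k_2(t)\dot q_{ij}\big],\tag{2}$$
where $k_1,k_2$ are locally integrable on $[0,T)$ and may take either sign. The law of [1] has this form with constant gains.

An input is *balanced* if $\sum_iu_i=0$, in which case $\ddot q_i=u_i$. Every scheduled law is balanced.

In an orthonormal eigenbasis of $\mathcal L$, the closed loop splits into scalar modes
$$\ddot y=-\lambda(k_1y+k_2\dot y),\qquad\lambda\in\Lambda.\tag{3}$$
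The total $\sum_iJ_i$ is the sum of the modal energies $\int_0^T(\ddot y^2+\beta\lambda\dot y^2)dt$. By Liouville's formula, the transition matrix of (3) satisfies
$$\det\Phi_\lambda(t)=e^{-\lambda s(t)},\qquad s(t)=\int_0^tk_2.\tag{4}$$

## 3 Distributed energy-aware formation control with scheduled gains

This section develops laws that first align the velocities and then steer the positions. The cost of the first stage is measured by a spectral index.

Call a measurable $h:(0,\infty)\to(0,\infty)$ a *profile* for a finite set $\Lambda'\subset(0,\infty)$ if
$$\int_0^\infty\frac{\lambda^2e^{-2\lambda\sigma}}{h(\sigma)}\,d\sigma\le1\quad\text{for all }\lambda\in\Lambda'.\tag{5}$$
Let $\Theta(\Lambda')$ be the infimum of $\int_0^\infty h$ over all profiles, and put $\Theta=\Theta(\Lambda)$.

**Lemma 1.**

1. $\Theta(\Lambda'\cup\Lambda'')\le\Theta(\Lambda')+\Theta(\Lambda'')$.
2. If $\Lambda'\subset[\lambda_-,\lambda_+]$, then $\Theta(\Lambda')\le2+\frac14\ln(\lambda_+/\lambda_-)$.
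3. If $\Lambda$ meets exactly $m$ intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, then $m/19\le\Theta\le3m$.
4. On rings, $\Theta=(\frac14+o(1))\ln\kappa=(\frac12+o(1))\ln N$.

*Proof.* 1) The sum of two profiles is a profile for the union.

2) Put $\sigma_0=1/(2\lambda_+)$, $\sigma_1=1/(2\lambda_-)$ and
$$h(\sigma)=\begin{cases}1/\sigma_0,&\sigma<\sigma_0,\\ 1/(4\sigma),&\sigma_0\le\sigma\le\sigma_1,\\ \lambda_-e^{-\lambda_-(\sigma-\sigma_1)},&\sigma>\sigma_1.\end{cases}\tag{6}$$
Its integral is the stated bound. For $\lambda\in[\lambda_-,\lambda_+]$,
$$\int_0^{\sigma_0}\frac{e^{-2\lambda\sigma}}h\,d\sigma\le\sigma_0^2\le4(1-2/e)\sigma_0^2\le\int_0^{\sigma_0}4\sigma e^{-2\lambda\sigma}d\sigma,$$
$$\int_{\sigma_1}^\infty\frac{e^{-2\lambda\sigma}}h\,d\sigma\le\frac{e^{-\lambda/\lambda_-}}{\lambda\lambda_-}\le\int_{\sigma_1}^\infty4\sigma e^{-2\lambda\sigma}d\sigma.\tag{7}$$
Since $\int_0^\infty4\sigma\lambda^2e^{-2\lambda\sigma}d\sigma=1$, condition (5) holds.

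3) The upper bound follows from parts 1 and 2. If $\lambda\in\Lambda\cap[2^j,2^{j+1})$, the integral of $\lambda e^{-\lambda\sigma}$ over $(2^{-j-1},2^{-j})$ exceeds $0.23$. By Cauchy–Schwarz and (5), every profile has integral at least $1/19$ there. These intervals are disjoint.

4) Let $H_N=\sum_{1\le k\le N/2}1/k$ and
$$f(\sigma)^2=\frac1{H_N}\sum_{1\le k\le N/2}\frac{\omega_k^2e^{-2\omega_k\sigma}}k.$$
Every profile satisfies $\int f^2/h\le1$, so $\int h\ge(\int f)^2$.

For $\ln N\le\sigma\le N^2/\ln N$, the points $z_k=2\pi k\sqrt\sigma/N$ have uniformly vanishing spacing. Also $\sigma\omega_k=(1+o(1))z_k^2$ for $z_k$ in any fixed bounded interval. Riemann sums therefore give, uniformly in this range,
$$H_N\sigma^2f(\sigma)^2\ge\int_0^\infty z^3e^{-2z^2}dz-o(1)=\tfrac18-o(1).$$
Hence $(\int f)^2\ge(1-o(1))(2\ln N)^2/(8\ln N)$. Part 2 and $\kappa\sim N^2/\pi^2$ give the matching upper bound. ∎

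The steering stage uses the cubics
$$\psi(\theta)=\theta(1-\theta)^2,\qquad\varphi_c(\theta)=(1-\theta)^2(1+2\theta)+c\,\psi(\theta),\quad 0\le c\le1.$$

**Lemma 2.** Let $g\ge100$ and $d\in\mathbb R$. Let $y$ solve $y''=-g[(y-d\psi)/\varphi_c]'$ on $[0,1)$, with $y(0)=y_0$ and $y'(0)=y_1$. Put $Y=y_0\varphi_c+d\psi$. Then $y,y'\to0$ as $\theta\to1$, and
$$\sup|y'-Y'|\le\|y''-Y''\|_{L^2}\le\frac{30(|y_0|+|d|)}{\sqrt g}+\sqrt g\,|y_1-cy_0-d|.\tag{8}$$

*Proof.* Write $\varphi=\varphi_c$, $\Delta=y''-Y''$ and $M_0=|y_0|+|d|$. One integration gives
$$\varphi\,(y'-y_1)+g(y-Y)=0.\tag{9}$$
Differentiating twice yields
$$\varphi\Delta'+(g+2\varphi')\Delta=-\varphi''\!\int_0^\theta\!\Delta-f,\qquad f=\varphi Y'''+2\varphi'Y''+\varphi''(Y'-Y'(0)).$$

On $[0,1]$ one has $0\le\varphi\le1.2$. The first three derivatives of both $\varphi$ and $\psi$ are bounded in modulus by $2$, $10$ and $18$. Also $|Y'(0)|\le M_0$. Thus $|f|\le100M_0$. Differentiating (9) once at $0$ gives $|\Delta(0)|\le g|y_1-cy_0-d|+10M_0$.

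Multiply the equation for $\Delta$ by $\Delta$ and integrate over $[0,\theta]$. With $X=\|\Delta\|_{L^2(0,\theta)}$, integration by parts gives
$$(g-13)X^2\le\tfrac12\Delta(0)^2+100M_0X.$$
Since $g-13\ge g/2$, it follows that $X\le|\Delta(0)|/\sqrt g+200M_0/g$. This proves the second inequality in (8).

In particular, $y$ extends to a $C^1$ function on $[0,1]$. By (9), $y=O((1-\theta)^2)$, so $y(1)=y'(1)=0$. Then $y'-Y'=-\int_\theta^1\Delta$, which gives the first inequality. ∎

Define
$$A_i=\frac{12}{T^3}\Big\|q_i^0+\frac T2w_i^0\Big\|^2+\frac{\|w_i^0\|^2}T,$$
$$B_i=\frac12\sum_ja_{ij}\Big(\frac6{5T}\|q_{ij}^0\|^2+\frac15\,q_{ij}^0\cdot w_{ij}^0+\frac{2T}{15}\|w_{ij}^0\|^2\Big).$$
Direct integration shows that $A_i$ and $\beta B_i$ are the control and resistance energies of agent $i$ along the cubic motion
$$\varphi_0(t/T)\,q^0+T\psi(t/T)\,w^0.\tag{10}$$

**Theorem 1.** Let $T>0$ and $\beta\ge0$.

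1. Split $T=T_1+\tau$ with $T_1,\tau>0$, and put
$$P_i=\frac{12}{\tau^3}\|q_i^0\|^2+\frac{3\beta}{5\tau}\sum_ja_{ij}\|q_{ij}^0\|^2,$$
$$V=\Big(\frac\Theta{T_1}+\frac{12T_1^2}{\tau^3}\Big)\|w^0\|^2+\beta\Big(T_1+\frac{6T_1^2}{5\tau}\Big)\,w^0\cdot\mathcal Lw^0.$$
If $E_i>(\sqrt{P_i}+\sqrt V)^2$ for all $i$, then a scheduled law solves Problem 1 with $\varepsilon=0$. In particular, when $w^0=0$ it suffices that
$$E_i>A_i+\beta B_i\quad\text{for all }i.\tag{11}$$

2. Suppose that each agent stores its initial measurement $\sum_ja_{ij}w_{ij}^0$. For any initial state satisfying (11), and all large $\mu$, Problem 1 with $\varepsilon=0$ is solved by the balanced distributed law
$$u=-\frac\mu T\,\mathcal L\,\frac d{dt}\left[\frac{q-T\psi(t/T)w^0}{\varphi_0(t/T)}\right].\tag{12}$$

3. If any balanced input, distributed or not, meets the constraints of Problem 1 with $\varepsilon=0$, then
$$E_i>A_i+\frac\beta{2T}\sum_ja_{ij}\|q_{ij}^0\|^2\quad\text{for all }i.\tag{13}$$

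*Proof.* 1) Choose a profile $h$ for $\Lambda$ such that the hypothesis still holds with $H=\int h$ in place of $\Theta$. Denote the resulting value of $V$ by $V_H$. Define $\sigma(t)$ on $[0,T_1)$ by
$$\int_0^{\sigma(t)}h=Ht/T_1.$$
Since $h>0$, this function is locally absolutely continuous, and it tends to infinity as $t\to T_1$.

Let $\mu\ge100/\lambda_2$. On $[0,T_1)$ take $k_1=0$ and $k_2=\dot s$, where $s=\min\{\sigma(t),\mu\}$. On $[T_1,T)$ take
$$k_2(t)=\frac\mu{\tau\,\varphi_c((t-T_1)/\tau)},\qquad k_1=\dot k_2,\tag{14}$$
with $c=0$.

In the first stage each mode has $\dot y=e^{-\lambda s}\dot y(0)$. By (5),
$$\int_0^{T_1}\ddot y^2dt=\frac H{T_1}\dot y(0)^2\int_0^\mu\frac{\lambda^2e^{-2\lambda\sigma}}{h}\,d\sigma\le\frac H{T_1}\dot y(0)^2.$$
Also $|\dot y|\le|\dot y(0)|$ and $|y(T_1)-y(0)|\le T_1|\dot y(0)|$.

In the second stage, the substitution $\theta=(t-T_1)/\tau$ turns (3) into the equation of Lemma 2, with
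$$g=\mu\lambda,\quad d=0,\quad y_0=y(T_1),\quad y_1=\tau e^{-g}\dot y(0).$$
So the formation is exact at time $T$. The right side of (8) is at most $30(|y(0)|+T|\dot y(0)|)/\sqrt{\mu\lambda}$.

Now $\sqrt{J_i}$ is a seminorm of the pair of functions $(u,\dot q)$. Split this pair into three terms.

- The first vanishes before $T_1$. Afterwards it is the acceleration and velocity of $\varphi_0(\theta)q^0$. Its $i$th energy is $P_i$, because $\int_0^1(\varphi_0'')^2=12$ and $\int_0^1(\varphi_0')^2=6/5$.
- The second is the actual pair before $T_1$. Afterwards it is the acceleration and velocity of $\varphi_0(\theta)(q(T_1)-q^0)$. By the first-stage bounds, its total energy is at most $V_H$.
- The third is the remainder. By (8), its total energy is at most
$$R^2=\frac{900}{\mu\tau^3}\Big(\frac1{\lambda_2}+\beta\tau^2\Big)\big(\|q^0\|+T\|w^0\|\big)^2.\tag{15}$$

Thus $\sqrt{J_i}\le\sqrt{P_i}+\sqrt{V_H}+R<\sqrt{E_i}$ for large $\mu$. If $w^0=0$, then $V=0$ and $P_i\to A_i+\beta B_i$ as $T_1\to0$. This gives (11).

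2) With $\theta=t/T$, each mode satisfies Lemma 2 with $g=\mu\lambda$, $c=0$ and $d=y_1=T\dot y(0)$. The formation is therefore exact. As $\mu\to\infty$, the acceleration and velocity converge in $L^2$ to those of (10). Hence $J_i\to A_i+\beta B_i$.

3) Here $\ddot q_i=u_i$ and $x_i(T)=0$. The acceleration of (10) is affine in $t$. Integrating by parts twice shows that it is orthogonal to its difference from $u_i$. So $\int\|u_i\|^2\ge A_i$. Cauchy–Schwarz gives $\int\|\dot q_{ij}\|^2\ge\|q_{ij}^0\|^2/T$. ∎

For $\beta=0$, conditions (11) and (13) coincide. For $w^0=0$ and any $\beta$, their right sides differ by a factor of at most $6/5$.

The gains (14) diverge at $T$. If $\varepsilon>0$, they can be switched off shortly before $T$. With the profile (6) they are then bounded, and part 1 holds with $2+\frac14\ln\kappa$ in place of $\Theta$.

## 4 Optimality properties of scheduled formation algorithms

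This section shows that the index $\Theta$ cannot be avoided by any scheduled law that must serve a whole ball of initial errors. Two energy levels are considered.

- The *team level* $\overline E$ refers to initial errors with $\frac1N\sum_i\|x_i(0)\|^2\le1$. It is the infimum of the worst-case value of $\frac1N\sum_iJ_i$, over scheduled laws that satisfy (1) for all these errors.
- The *battery level* $\widehat E$ is defined likewise, with $\max_i\|x_i(0)\|\le1$ and the cost $\max_iJ_i$.

**Assumption 2.** $0\le\varepsilon\le1/2$.

By linearity, errors of size $r$ with $\varepsilon\le r/2$ are covered by multiplying the energies by $r^2$. Below, $C$ and $c_0$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $T$.

### 4.1 Reduction to a single gain

Call a law *$F$-bounded* if $\limsup_{t\to T}\det\Phi_{\lambda_2}(t)\le1/4$ and every solution of (3) satisfies
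$$\int_0^T\ddot y^2dt\le F\big(y(0)^2+\dot y(0)^2\big).$$

The identity $\sum_i\|x_i\|^2=\frac1{2N}\sum_{i,j}\|x_i-x_j\|^2$ shows that (1) implies $\limsup\sum_i\|x_i\|^2\le N\varepsilon^2/2$. Apply this to initial errors along a single eigenvector, and bound the determinant by the product of the column norms. Two facts follow under Assumption 2.

- A law allowed in the definition of $\overline E$, with worst-case cost $E$, is $E$-bounded.
- On a ring, a law allowed in the definition of $\widehat E$, with worst-case cost $E$, is $2E$-bounded. Here one uses the cosine eigenvectors.

For an $F$-bounded law, (4) shows that $s$ reaches $1/\lambda_2$ before $T$. For $0<\sigma\le1/\lambda_2$, let $t(\sigma)$ be the first time at which $s=\sigma$. This function is strictly increasing.

The next lemma shows that, on suitable short intervals, the position gain $k_1$ cannot lower the cost of reducing the determinant (4).

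**Lemma 3.** There is $F_0=F_0(T)\ge2$ with the following property. Let a law be $F$-bounded with $F\ge F_0$, and let $I=[t_0,t_1]\subset[0,T)$ have length at most $F^{-2/5}$. Let $\nu,\lambda\in\Lambda$ satisfy $\lambda\le\nu/F^2$ and $s\le1/\nu$ on $[0,t_0]$. Put $D=e^{-\lambda s}$, and let $z$ solve (3) with initial state $(-t_0,1)$. Then
$$\max_I|\dot z-D|\le CF^{-1/10},\qquad\int_I\dot D^2dt\le\big(1+t_0^2+CF^{-1/10}\big)F.$$

*Proof.* The energy bound gives $\|\Phi_\nu\|\le C\sqrt F$ on $[0,T)$. Let $k=(k_1,k_2)$. The row $U=-\nu k\Phi_\nu$ consists of two modal accelerations, so $\int\|U\|^2\le2F$. On $[0,t_0]$,
$$\|\Phi_\nu^{-1}\|=\|\Phi_\nu\|/\det\Phi_\nu\le C\sqrt F.$$
Therefore $\nu\int_0^{t_0}\|k\|\le CF$, and so $\lambda\int_0^{t_0}\|k\|\le C/F$. By Gronwall's inequality, $\Phi_\lambda(t_0)$ is within $C/F$ of the uncontrolled transition matrix.

Let $y$ solve (3) with initial state $(1,0)$. At time $t_0$,
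$$(y,\dot y)=(1,0)+O(1/F),\qquad(z,\dot z)=(0,1)+O(1/F).$$
Put $Z=\max_I|\dot z|$. On $I$, Cauchy–Schwarz and integration give
$$|\dot y|\le CF^{3/10},\qquad|y-1|\le CF^{-1/10},\qquad|z|\le C/F+ZF^{-2/5}.$$
The Wronskian $y\dot z-\dot yz$ equals $D$. Hence $|\dot z-D|\le CF^{-1/10}(Z+1)$.

For large $F$,
$$D=(\det\Phi_\nu)^{\lambda/\nu}\le(CF)^{1/F^2}\le2.$$
It follows that $Z\le3$ for large $F$, which proves the first claim.

For the second, use $\dot D=y\ddot z-z\ddot y$, together with $\|\ddot z\|_{L^2}^2\le(1+t_0^2)F$ and $\|\ddot y\|_{L^2}^2\le F$. ∎

### 4.2 Energy expenditure of the team

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. For each $\eta\in(0,1)$ there is $C=C(T,\eta)$ such that, for every graph and every $\beta\ge0$,
$$(1-\eta)\frac\Theta W-C\le\overline E\le(1+\eta)\frac\Theta W+C(1+\beta\lambda_N).$$
In particular, for fixed $T$, one has $\overline E\sim\Theta/W$ whenever $\Theta\to\infty$ and $\beta\lambda_N=o(\Theta)$.

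2. If only constant gains are allowed, the team level is at least $\kappa/(4W)$.

*Proof.* For a mode $y$, put $\zeta=(y-t\dot y,\dot y)$, so that $\dot\zeta=(-t,1)\ddot y$.

1) *Lower bound.* It suffices to prove that every $F$-bounded law with $F\ge F_0$ satisfies
$$\Theta\le WF+CF^{9/10}.\tag{16}$$
Indeed, one then takes $F$ to be the larger of $F_0$ and the worst-case cost, and applies Young's inequality.

Partition $[0,t(1/\lambda_2)]$ into at most $CF^{2/5}$ intervals $I_j=[t_{j-1},t_j]$ of length at most $F^{-2/5}$. The sets
$$\Lambda_j=\{\lambda\in\Lambda:\ t_{j-1}<t(1/\lambda)\le t_j\}$$
cover $\Lambda$. Fix a nonempty $\Lambda_j$, with least element $\nu_-$ and greatest element $\nu_+$. Then $s<1/\nu_+$ on $[0,t_{j-1}]$, and $s(I_j)\supset[1/\nu_+,1/\nu_-]$. Let
$$\Lambda_j'=\Lambda_j\cap[F^2\nu_-,\ \nu_+/F^2].$$
By Lemma 1, $\Theta(\Lambda_j\setminus\Lambda_j')\le4+\ln F$.

A profile for $\Lambda_j'$ is built from $s$. The area formula for absolutely continuous functions states that, for measurable $f\ge0$,
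$$\int_{I_j}f|\dot s|\,dt=\int_{\mathbb R}\ \sum_{t\in I_j:\,s(t)=\sigma}f(t)\,d\sigma.$$
In particular, for almost every $\sigma$, the derivative $\dot s$ exists and is nonzero at every preimage of $\sigma$. Define
$$h_0(\sigma)=\sum_{t\in I_j:\,s(t)=\sigma}\frac1{|\dot s(t)|}.$$
Then $\int h_0\le|I_j|$. Almost everywhere on $s(I_j)$, the function $h_0$ is positive and finite, and the sum of $|\dot s|$ over the preimages is at least $1/h_0$. For $\lambda\in\Lambda_j'$, the area formula and Lemma 3 give
$$\int_{1/\nu_+}^{1/\nu_-}\frac{\lambda^2e^{-2\lambda\sigma}}{h_0}\,d\sigma\le\int_{I_j}\Big(\frac d{dt}e^{-\lambda s}\Big)^2dt\le Q_j,$$
where $Q_j=(1+t_{j-1}^2+CF^{-1/10})F$.

Let $h=Q_jh_0$ on $[1/\nu_+,1/\nu_-]$. Extend it by $\nu_+$ on the left and by $\nu_-e^{1-\nu_-\sigma}$ on the right. Then $\int h\le Q_j|I_j|+2$. For $\lambda\in\Lambda_j'$, the integral in (5) is at most
$$1+(\lambda/\nu_+)^2+(\lambda/\nu_-)e^{-2\lambda/\nu_-}\le1+1/F.$$
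Thus $\Theta(\Lambda_j')\le(1+1/F)(Q_j|I_j|+2)$. Sum over $j$, using Lemma 1 and $\sum_j(1+t_{j-1}^2)|I_j|\le W$. This proves (16).

*Upper bound.* Fix $\ell>3$, $\delta>0$ and $0<\tau<\min\{1,T\}$. Constants in this part may depend on these parameters. Put $T_1=T-\tau$, $W_1=T_1+T_1^3/3$ and $\gamma=(\ell-1)/(\ell-3)$.

Take a profile $h_0$ for $\Lambda$ with integral at most $\Theta+1$, and smooth it by setting
$$h(\sigma)=\gamma\int_0^1\theta h_0(\theta\sigma)\,(\ell-1)\theta^{\ell-2}d\theta=\frac{\gamma(\ell-1)}{\sigma^\ell}\int_0^\sigma h_0(r)r^{\ell-1}dr.$$
The function $\sigma\mapsto\theta h_0(\theta\sigma)$ has the same integral as $h_0$, and it satisfies (5) with right side $\theta^{-2}$. The average of $\theta^{-2}$ under the density $(\ell-1)\theta^{\ell-2}$ is $\gamma$. By Jensen's inequality, $h$ is a profile, with $H=\int h\le\gamma(\Theta+1)$. The second formula shows that $\sigma^\ell h(\sigma)$ is nondecreasing and that $h(\sigma)\le(\ell-1)H/\sigma$.

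Let $\rho=\sqrt{1+t^2}$, and define $\sigma(t)$ by
$$\int_0^{\sigma(t)}h=\frac H{W_1}\Big(t+\frac{t^3}3\Big).$$
On $[0,T_1)$ use
$$s=\min\{\sigma(t),S\},\qquad k_2=\dot s,\qquad k_1=-t\dot s/\rho^2,$$
where $S$ will be large.

Consider a mode with unit initial state. Put $b=(-t,1)/\rho$ and $\chi=b\cdot\zeta=\rho(\dot y-ty/\rho^2)$. Then
$$\ddot y=-\lambda\dot s\chi/\rho,\qquad\dot\zeta=-\lambda\dot s\chi\, b.$$
Hence $\|\zeta\|\le1$. Since $\|\dot b\|=\rho^{-2}$, also $|\dot\chi+\lambda\dot s\chi|\le\rho^{-2}$. In the variable $\sigma\le S$, this reads
$$|d\chi/d\sigma+\lambda\chi|\le W_1h/H.$$

For $\delta/\lambda\le r\le\sigma$, monotonicity of $\sigma^\ell h$ gives $h(r)\le(1+\lambda(\sigma-r)/\delta)^\ell h(\sigma)$. Variation of constants from $\delta/\lambda$ therefore yields
$$|\chi|\le e^{\delta-\lambda\sigma}+\frac{Ch(\sigma)}{\lambda H}.\tag{17}$$
This also holds for $\sigma\le\delta/\lambda$, because $|\chi|\le1$. By (5) and the triangle inequality,
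$$\int_0^{T_1}\ddot y^2dt=\frac H{W_1}\int_0^S\frac{\lambda^2\chi^2}h\,d\sigma\le\frac{(e^\delta\sqrt H+C)^2}{W_1}.$$
The resistance energy in this stage is at most $\beta\lambda T$, since $|\dot y|\le1$.

As $S\to\infty$, the time at which $s$ reaches $S$ tends to $T_1$. After that time $|\dot\chi|\le1$. So (17) implies $\chi(T_1)\to0$, uniformly over the finite set $\Lambda$ and over unit initial states.

On $[T_1,T)$ use (14) with $\mu=100/\lambda_2$ and $c=\tau T_1/(1+T_1^2)$. Lemma 2 applies with
$$d=0,\qquad |y_0|\le1+T,\qquad y_1-cy_0=\tau\chi(T_1)/\rho(T_1).$$
For large $S$, the right side of (8) is at most $3(1+T)+1$ for every mode. The formation is then exact, and this stage costs at most $C(1+\beta\lambda)$. Altogether,
$$\overline E\le\frac{\big(e^\delta\sqrt{\gamma(\Theta+1)}+C\big)^2}{W_1}+C(1+\beta\lambda_N).$$
Choose $\ell$ large and $\delta,\tau$ small in terms of $T$ and $\eta$, and apply Young's inequality.

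2) For an $F$-bounded law with constant gains, (4) gives
$$\det\Phi_{\lambda_N}(T/\kappa)=\det\Phi_{\lambda_2}(T)\le1/4.$$
For the mode $\lambda_N$, the linear map $\zeta(0)\mapsto\zeta(T/\kappa)$ has the same determinant. So it sends some unit vector to a vector of norm at most $1/2$. For that initial state,
$$\frac14\le\Big\|\int_0^{T/\kappa}(-t,1)\ddot y\,dt\Big\|^2\le F\int_0^{T/\kappa}(1+t^2)dt\le\frac{FW}\kappa.$$
Hence $F\ge\kappa/(4W)$. ∎

By Lemma 1, when resistance is of lower order, the cost is governed by the number of scales that the spectrum occupies. For rings with fixed $T$ and $\beta$, the optimum is asymptotic to $(\ln\kappa)/(4W)$. Constant gains need at least $\kappa/(4W)$.

### 4.3 Energy level of a single agent

The hard constraint in Problem 1 concerns each battery separately. On rings this costs one more logarithm.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $N\ge3$.

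1. For every graph, $\widehat E\le C(\ln^4N+\beta d_{\max})$.
2. For rings with $N\ge N_0(T)$,
$$c_0\ln^2N\le\widehat E\le C(\ln^2N+\beta).$$
If only constant gains are allowed, the battery level of a ring is at least $\kappa/(8W)$, which has order $N^2$.

The proof borrows two devices from Littlewood–Paley theory [13]: complex interpolation for the heat semigroup, and random sums of frequency-localized functions.

*Proof. Upper bounds.* Let $M=\sup_{\sigma>0}\|\sigma\mathcal Le^{-\sigma\mathcal L}\|_\infty$. Use the law from part 1 of Theorem 1, with $T_1=T/2$ and the profile (6) for $[\lambda_-,\lambda_+]=[N^{-3},N]$. Then $H=2+\ln N$, and
$$\int_0^{T_1}\|u_i\|^2dt\le\frac H{T_1}\int_0^\infty\frac{\|(\mathcal Le^{-\sigma\mathcal L}w^0)_i\|^2}{h(\sigma)}\,d\sigma.$$

The matrix $e^{-\sigma\mathcal L}$ is stochastic and $\|\mathcal L\|_\infty\le2N$. So the first range in (6) contributes at most $1$ to the last integral. The middle range contributes at most $16M^2\ln N$. By (7), $\|w^0\|^2\le N$ and $\lambda_2/\lambda_-\ge4N$, the last range contributes at most $4N^2e^{-4N}\le1$.

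Stochasticity also gives $\|\dot q_i\|\le1$ in the first stage, and hence $\|q_i(T_1)\|\le1+T$. Choose $\mu$ so that $R\le1$ in (15) for all allowed initial errors. The rest of $J_i$ is then at most $C(1+\beta d_{\max})$. Consequently
$$\widehat E\le C\big((1+M^2)\ln^2N+\beta d_{\max}\big).$$

To bound $M$, take a real vector $w$ with entries in $[-1,1]$, and put $G(z)=(e^{-z\mathcal L}w)_i$. This entire function is bounded by $\sqrt N$ on $\operatorname{Re}z\ge0$ and by $1$ on the positive axis. The three-lines theorem in the variable $\ln z$ gives $|G(z)|\le N^{|\arg z|/\pi}$ on that half-plane. Cauchy's estimate on the disc with center $\sigma$ and radius $\sigma\sin(1/\ln N)$ gives $M\le2\ln N$. This proves part 1.

On a ring, let $\Pi$ be the cyclic shift. Then
$$\mathcal L=(I-\Pi)+(I-\Pi^{-1})=(I-\Pi)(I-\Pi^{-1}).$$
If $Z$ is Poisson with mean $\sigma$, then $e^{-\sigma(I-\Pi)}=\mathbb E\,\Pi^Z$. Differentiating in $\sigma$ gives
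$$\|(I-\Pi)e^{-\sigma(I-\Pi)}\|_\infty\le\mathbb E|Z-\sigma|/\sigma\le\sigma^{-1/2}.$$
The same holds for $\Pi^{-1}$. Thus $M\le1$, which gives the upper bound in part 2.

*Lower bounds.* Consider an allowed law on the ring with worst-case cost $E$. It is $2E$-bounded, so the claim about constant gains follows from the proof of Theorem 2, part 2.

For general gains, one may assume $E\le\ln^2N$. The law is then $F$-bounded with $F=2\ln^2N$. The aim is to force agent $0$ through order $\ln N$ velocity changes of fixed size.

Index the agents by $-N/2<i\le N/2$. For $K=6,6^2,\dots$ with $K\le\sqrt N$, put $c_k=(1-|k|/K)/K$ for $|k|<K$. These weights sum to one. Define
$$f_K(i)=\sum_{|k|<K}c_k\Big[\cos\frac{2\pi(2K+k)i}N-\cos\frac{2\pi(5K+k)i}N\Big].$$
For large $N$ this function has mean zero, and $f_K(0)=0$. For $i\ne0$, Fejér's identity gives
$$f_K(i)=\Big(\frac{\sin(\pi Ki/N)}{K\sin(\pi i/N)}\Big)^2\Big[\cos\frac{4\pi Ki}N-\cos\frac{10\pi Ki}N\Big].$$
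Thus $|f_K(i)|\le C\min\{r^2,r^{-2}\}$ with $r=K|i|/N$. Summing the geometric series gives
$$\sum_K|f_K(i)|\le C\quad\text{for all }i.\tag{18}$$

Put $\sigma_K=(N/(6\pi K))^2$ and
$$G_K(\sigma)=\sum_{|k|<K}c_k\big(e^{-\sigma\omega_{2K+k}}-e^{-\sigma\omega_{5K+k}}\big).$$
Uniformly for $1\le k\le13FK$, one has $\sigma_K\omega_k=(1+o(1))(k/(3K))^2$. Hence
$$G_K(\sigma_K)-G_K(36\sigma_K)\ge e^{-1}-e^{-16/9}-e^{-4}-o(1)\ge0.18-o(1).\tag{19}$$

Let $\nu_K=\omega_{\lceil12FK\rceil}$. For large $N$,
$$\nu_K\ge F^2\omega_{6K},\qquad\frac{\sigma_K}{CF^2}\le\frac1{\nu_K}\le\sigma_K,\qquad36\sigma_K\le\frac1{\lambda_2}.$$
Define $I_K=[t(1/\nu_K),\,t(36\sigma_K)]$. Since $t(\cdot)$ is strictly increasing, each time lies in at most $C\ln F$ of these intervals. So at most $CF^{2/5}\ln F=o(\ln N)$ of them are longer than $F^{-2/5}$. Call the other values of $K$ *good*. Their number $m$ is at least $c_0\ln N$.

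For good $K$, take the initial errors
$$x_i^K=f_K(i)\,\big(-t(1/\nu_K),\,1\big)$$
in one coordinate direction. Let $u_0^K$ be the resulting input of agent $0$. Lemma 3 applies on $I_K$ to every mode present. It shows that the velocity error of agent $0$ equals $G_K(s(t))+O(F^{-1/10})$ there. By (19), for large $N$,
$$-\int_{I_K'}u_0^K\,dt\ge\frac16,\qquad I_K'=[t(\sigma_K),\,t(36\sigma_K)].$$
The intervals $I_K'$ have disjoint interiors, because $36\sigma_K=\sigma_{K/6}$.

Choose independent uniform signs $\xi_K$, and start from $C_1^{-1}\sum_{K\text{ good}}\xi_Kx^K$. By (18), this initial error is allowed for a suitable $C_1=C_1(T)$. By linearity and independence,
$$\mathbb E\int_0^T|u_0|\,dt\ge\mathbb E\sum_{K\text{ good}}\Big(-\xi_K\int_{I_K'}u_0\,dt\Big)\ge\frac m{6C_1}.$$
For some choice of signs, Cauchy–Schwarz now gives
$$E\ge J_0\ge\frac{m^2}{36C_1^2T}\ge c_0\ln^2N.\qquad∎$$

## 5 Example

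The following example can be checked by hand. Take two agents on a line with $\beta=1$, $T=1$, $\varepsilon=0.1$, $q^0=(1/2,-1/2)$ and $w^0=0$.

In the notation of [1, Theorem 1], choose $\alpha=100$ and $\sigma=1<\lambda_2$. The Riccati solution there is
$$P=\begin{pmatrix}1.1&0.1\\0.1&0.11\end{pmatrix},$$
with eigenvalues $0.1$ and $1.11$. The deadline condition reads $T\ge0.1\ln550\approx0.63$, so it holds. The energy condition asks for about $1.34\times10^4$ per agent.

Under that law, $y=q_1-q_2$ satisfies
$$\ddot y+22\dot y+20y=0,\qquad y(0)=1,\quad\dot y(0)=0.$$
Hence $y(t)\ge e^{-(11-\sqrt{101})t}\ge e^{-1}>\varepsilon$ throughout $[0,1]$, and the tolerance is not met at any time up to the deadline. Part 2 of that theorem therefore fails as stated. Its Lyapunov estimate uses $\lambda_{\min}(P)$ where $\lambda_{\max}(P)$ is needed.

For the same data, $A_i=3$ and $B_i=0.6$. By Theorem 1, a scheduled law reaches the exact formation at time $1$ whenever $E_i>3.6$ for both agents. No balanced input does so if some $E_i\le3.5$.

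## 6 Conclusions

Letting the two common gains vary in time allows exact formation at any deadline, with an explicit condition on each battery. Apart from the resistance cost, it reduces the worst-case team energy from at least linear to at most logarithmic in the eigenratio. When resistance is of lower order, the index $\Theta$ gives the exact leading term. On rings, the optimal battery for these laws has order $\ln^2N$.

The results assume exact measurements and no bounds on gains or input amplitude. The lower bounds of Section 4 apply to laws of the form (2), and (12) shows that a stored measurement can avoid them. Agent-dependent gains and directed graphs are not treated. For $\beta=0$, the largest battery level over all connected graphs lies between the orders $\ln^2N$ and $\ln^4N$, and its exact order is left open.
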